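\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CBRAP}{\texttt{CBRAP}}

\title{Contextual Bandits with Random Projection:\\ An Elementary Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \CBRAP{} algorithm for linear contextual bandits projects the contexts at random to a low dimension and then applies an upper confidence rule. \citet{yu2019} bounded its regret using a self-normalized martingale inequality, the elliptical potential lemma and a concentration inequality for projected inner products. We prove the same theorem, with the same constants, from the Cauchy--Schwarz inequality and $\log(1+u)\ge u/(1+u)$. Whenever the success probability in the theorem is positive, the bound is at least the regret of the worst sequence of arms. It therefore holds with probability one and for every algorithm.
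\end{abstract}

\section{Introduction}

In a linear contextual bandit, a learner chooses one of $K$ arms in each of $T$ rounds. Each arm has a context in $\R^n$, and its mean payoff is an unknown linear function of that context. The running time and regret bounds of the standard algorithms grow with $n$ \citep{dani2008,abbasi2011}. To handle large $n$, \citet{yu2017} proposed \CBRAP{}, which works with random projections of the contexts to $\R^m$.

The corrected analysis of \CBRAP{} is Theorem~1 of \citet{yu2019}. Its proof builds a confidence ellipsoid in $\R^m$, widens it to absorb the projection error, and sums the confidence widths over the rounds. It then controls the projection error by an inequality of \citet{kaban2015}.

None of these steps is needed. The bound charges a relative projection error $\epsilon_1$ at a rate of about $\sqrt m\,\epsilon_1$ per round, while the success probability is positive only if $\sqrt m\,\epsilon_1>2$. So the charge already covers the whole range of the payoffs. Strong regularization can reduce this charge, but it then raises the other term of the bound. One weighted average accounts for both effects.

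Our contributions are as follows.
\begin{itemize}
\item We prove Yu's theorem in a few lines for all values of its parameters, and strengthen its conclusion to every algorithm and every outcome. Lemma~\ref{lma:avg} and Theorem~\ref{thm:main} are the entire proof.
\item We show that the approximation hypothesis can be dropped, even if the norm bounds are known only for the matrix that was drawn (Theorem~\ref{thm:drawn}).
\end{itemize}
The proof also shows that the theorem gives no evidence that \CBRAP{} learns. Section~\ref{sec:disc} explains why better constants would not change this.

\section{Preliminary and Related Work}

This section fixes the model, following \citet{yu2019}, and reviews the closest earlier results.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, and $\|x\|_A=\sqrt{x^\top Ax}$ for a positive definite matrix $A$. Logarithms are natural. A random variable $\eta$ is $R$-sub-Gaussian if $\E e^{s\eta}\le e^{s^2R^2/2}$ for all $s\in\R$.

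\subsection{Contextual Bandits with Linear Payoffs}
An instance consists of an unknown vector $\theta_*\in\R^n$ and sets $\D_1,\dots,\D_T\subset\R^n$ of $K$ contexts each. Let $\D=\bigcup_t\D_t$. In round $t$ the learner sees $\D_t$, chooses $x_t\in\D_t$ and receives $\pi_t=x_t^\top\theta_*+\eta_t$. The noise $\eta_t$ is $R$-sub-Gaussian conditionally on everything that precedes it. The regret is
\[
R_T=\sum_{t=1}^T\Big(\max_{x\in\D_t}x^\top\theta_*-x_t^\top\theta_*\Big).
\]
Every sequence of choices satisfies
\begin{equation}\label{eq:trivial}
R_T\le 2T\rho,\qquad\text{where }\rho=\max_{x\in\D}|x^\top\theta_*|.
\end{equation}
As in \citet[Section~2.1]{yu2019}, the payoff of every arm lies in $[0,1]$, so $\rho\le1$.

\subsection{Random Projection}\label{sec:rp}
The matrix $M\in\R^{m\times n}$ is drawn after the instance is fixed. Its entries are $\xi_{pq}/\sqrt m$, where the $\xi_{pq}$ are independent with
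\[
\E\xi_{pq}=0,\qquad \E\xi_{pq}^2=1,\qquad \E\xi_{pq}^4\le3.
\]
This covers the matrices used by \CBRAP{}: the Gaussian matrix, and the dense and sparse sign matrices of \citet{achlioptas2003}. Only Theorem~\ref{thm:drawn} uses these moment conditions.

\subsection{Related Work}
The only earlier proof of the theorem that we know is Yu's. It follows \citet{dani2008} and quotes Theorem~2 and Lemma~11 of \citet{abbasi2011}. It also quotes the inequality of \citet{kaban2015}, which says that for fixed $x$ and $\epsilon_1\in(0,1)$,
\begin{equation}\label{eq:kaban}
\Pr\big\{|(Mx)^\top M\theta_*-x^\top\theta_*|>\epsilon_1\|x\|\|\theta_*\|\big\}\le 2e^{-m\epsilon_1^2/8}.
\end{equation}
We use none of these results.

Two known facts lie behind our argument. \citet{kuzborskij2019} remarked that the projection in \CBRAP{} adds an error of order $m^{-1/2}$ to the regret of each round. \citet{lattimore2020}, building on \citet{du2020}, showed that a uniform error in $m$-dimensional features is in general amplified by a factor of about $\sqrt m$. Yu also describes the bound as linear in $T$. We have not seen it observed that the bound dominates~\eqref{eq:trivial} for every choice of the regularization parameter, or that this proves the theorem.

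\section{The \CBRAP{} Algorithm}

The algorithm has parameters $\lambda,\beta>0$ and draws $M$ once. With $z_t=Mx_t$, it maintains
\[
V_t=\lambda I_m+\sum_{i\le t}z_iz_i^\top,\qquad
\hat\mu_t=V_t^{-1}\sum_{i\le t}\pi_iz_i,
\]
and in round $t$ it plays
\[
x_t\in\arg\max_{x\in\D_t}\Big\{(Mx)^\top\hat\mu_{t-1}+\beta\|Mx\|_{V_{t-1}^{-1}}\Big\}.
\]
The results of the next section hold for any rule of choosing arms, and hence for every $\beta$.

\section{Theoretical Analysis}

Let $L,S>0$, $B,\epsilon\ge0$ and $\delta\in(0,1)$, and put $\zeta=M\theta_*$. Yu's hypotheses are the norm bounds
\begin{equation}\label{eq:N}
\|Mx\|\le L,\qquad \|\zeta\|\le S,\qquad |x^\top\theta_*|\le B\qquad\text{for all }x\in\D,\tag{N}
\end{equation}
and, with probability at least $1-\gamma$, the approximation property
\begin{equation}\label{eq:A}
|(Mx)^\top\zeta-x^\top\theta_*|\le\epsilon\qquad\text{for all }x\in\D.\tag{A}
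\end{equation}
We abbreviate Yu's constants $a_{m,T}$ and $b_{m,T}$ to
\[
a=\sqrt{2\log\Big(1+\frac{TL^2}{\lambda m}\Big)},\qquad
b=R\sqrt{\log\Big(1+\frac{TL^2}{\lambda m}\Big)+2\log\frac1\delta}+\sqrt\lambda S+B.
\]
The regret bound to be proved is
\begin{equation}\label{eq:G}
G=2ab\,m\sqrt T+2(a\sqrt m+1)\,TLS\epsilon_1,\qquad\text{where }\epsilon=LS\epsilon_1.
\end{equation}
Yu's statement does not define $\epsilon_1$. The relation $\epsilon=LS\epsilon_1$ is the substitution made at the end of its proof.

That statement and its proof differ in two further places, and we cover both versions of each. First, the exponent in the success probability contains $\epsilon$ in the statement and $\epsilon_1$ in~\eqref{eq:kaban}. We let $\tau$ stand for either one. Second, the statement assumes~\eqref{eq:A}, whereas the proof derives it from~\eqref{eq:kaban}. That derivation takes $L$ and $S$ to bound the norms before projection:
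\begin{equation}\label{eq:U}
\|x\|\le L\ \text{ for all }x\in\D,\qquad \|\theta_*\|\le S.\tag{U}
\end{equation}

We begin with a lower bound on $G$.

\begin{lma}\label{lma:avg}
For all values of the parameters, $G\ge 2T\big(\sqrt{2m}\,\min\{LS,\epsilon\}+\epsilon\big)$.
\end{lma}

\begin{proof}
Let $v=L\sqrt{T/(\lambda m)}$. From $b\ge\sqrt\lambda S$ we get $bm\sqrt T\ge T\sqrt m\,LS/v$. From $\log(1+v^2)\ge v^2/(1+v^2)\ge v^2/(1+v)^2$ we get $a\ge\sqrt2\,v/(1+v)$. Hence
\[
\frac{G}{2T}-\epsilon\ \ge\ a\sqrt m\Big(\frac{LS}{v}+\epsilon\Big)
\ \ge\ \sqrt{2m}\;\frac{LS+v\epsilon}{1+v}\ \ge\ \sqrt{2m}\,\min\{LS,\epsilon\}.\qedhere
\]
\end{proof}

The first conclusion of the next theorem is Theorem~1 of \citet{yu2019}.

\begin{thm}\label{thm:main}
Let $\tau\in\{\epsilon,\epsilon_1\}$ and $\gamma=2T\exp(-m\tau^2/8)$. Assume that \eqref{eq:N} and \eqref{eq:A} hold together with positive probability, or that \eqref{eq:U} holds. Then \CBRAP{} satisfies $R_T\le G$ with probability at least $(1-\gamma)(1-\delta)$. Moreover, if $\gamma<1$, then $R_T\le G$ for every algorithm and every outcome.
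\end{thm}

\begin{proof}
If $\gamma\ge1$, there is nothing to prove. Otherwise $m\tau^2>8\log2$, so $\sqrt{2m}\,\tau\ge1$.

Under either assumption,
\begin{equation}\label{eq:rho}
\rho\le LS+\epsilon.
\end{equation}
Under \eqref{eq:U} this follows from Cauchy--Schwarz. In the other case, take one matrix $M$ that satisfies \eqref{eq:N} and \eqref{eq:A}. Then $|x^\top\theta_*|\le\|Mx\|\|\zeta\|+\epsilon\le LS+\epsilon$ for all $x\in\D$. Inequality~\eqref{eq:rho} does not involve $M$, so it is true whichever matrix is drawn.

If $\tau=\epsilon_1$, then $\sqrt{2m}\,\epsilon\ge LS$, and Lemma~\ref{lma:avg} gives $G\ge2T(LS+\epsilon)\ge2T\rho$.

If $\tau=\epsilon$, then $\sqrt{2m}\,\epsilon\ge1\ge\rho$, and Lemma~\ref{lma:avg} gives $G\ge2T(\min\{LS,\rho\}+\epsilon)\ge2T\rho$.

In both cases $R_T\le G$ by~\eqref{eq:trivial}.
\end{proof}

The normalization $\rho\le1$ is used only when $\tau=\epsilon$. The proof also gives the printed factor $2T$ in $\gamma$ for every $K$, whereas a union bound of~\eqref{eq:kaban} over $\D$ gives $2KT$.

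A Gaussian matrix is unbounded, so one may prefer to measure $L$ and $S$ on the matrix that was drawn and to assume neither \eqref{eq:A} nor \eqref{eq:U}. The next theorem allows this in the range $\tau\le1$, which contains the range of~\eqref{eq:kaban}. Its one extra step is a standard Chernoff bound for nonnegative variables; compare \citet{achlioptas2003} and \citet{maurer2003}.

\begin{thm}\label{thm:drawn}
Fix $\tau\in(0,1]$ such that $\gamma=2T\exp(-m\tau^2/8)<1$. With probability at least $1-2e^{-m/8}\ge1-\gamma$ over $M$, we have $R_T\le G$ for every algorithm and for all $L,S,B$ with which the drawn matrix satisfies \eqref{eq:N}. This holds both for $\epsilon=\tau$ and for $\epsilon_1=\tau$.
\end{thm}

\begin{proof}
Fix a unit vector $y\in\R^n$, and let $Y_p=(\sum_q\xi_{pq}y_q)^2$. Then $\E Y_p=1$ and $\E Y_p^2=3+\sum_q(\E\xi_{pq}^4-3)y_q^4\le3$. The independent variables $W_p=1-Y_p/3$ therefore satisfy $W_p\le1$, $\E W_p=2/3$ and $\E W_p^2\le2/3$. Since $e^w\le1+w+(e-2)w^2$ for $w\le1$, we have $\E e^{W_p}\le(1+2e)/3$. By Markov's inequality,
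\[
\Pr\Big\{\|My\|^2\le\frac13\Big\}=\Pr\Big\{\sum_{p=1}^mW_p\ge\frac{8m}9\Big\}
\le\Big(\frac{1+2e}{3}\,e^{-8/9}\Big)^m\le e^{-m/8},
\]
where the last step uses $\log\frac{1+2e}3<0.7635<\frac89-\frac18$.

We may assume $\rho>0$. Apply this bound to the directions of $\theta_*$ and of one fixed $x\in\D$ that attains $\rho$. With probability at least $1-2e^{-m/8}$,
\[
\rho\le\|x\|\|\theta_*\|\le3\|Mx\|\|M\theta_*\|\le3LS.
\]
Since $\gamma<1$ and $\tau\le1$, we have $\sqrt{2m}\ge\sqrt{2m}\,\tau>4\sqrt{\log2}>3$. For either choice of $\tau$ it follows that $\sqrt{2m}\min\{LS,\epsilon\}\ge3\min\{LS,1\}\ge\rho$. Lemma~\ref{lma:avg} and~\eqref{eq:trivial} finish the proof.
\end{proof}

\section{Discussions}\label{sec:disc}

Under \eqref{eq:U}, every algorithm has regret at most $2TLS$. No high-probability bound that is independent of $n$ and $K$ can improve this by more than a factor of two. This follows from the needle-in-a-haystack example used by \citet{du2020} and \citet{lattimore2020}.

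In that example, $K=n>T$, every $\D_t$ is the standard basis $\{e_1,\dots,e_n\}$, and there is no noise. Given an algorithm, run it with all payoffs equal to zero. It plays at most $T$ arms, so some $e_j$ is played with probability at most $T/n$. Now let $\theta_*=e_j$, so that \eqref{eq:U} holds with $L=S=1$. The two runs agree until $e_j$ is first played. Hence $R_T=TLS$ with probability at least $1-T/n$.

Our short proof does not reach errors $\epsilon$ far below $LS/\sqrt m$ in general. An example is Yu's closing remark on the case $m=n$, $\epsilon_1=0$. That remark lies outside the theorem, whose success probability is then negative, and it is essentially the regret bound of \citet{abbasi2011}. We do not claim to simplify that result. The appendix gives the standard argument, so that this case is also covered here.

\appendix
\section{Accurate Feature Maps}

Nothing above depends on this appendix. The argument is that of \citet{abbasi2011}, with the error term of \citet{yu2019}. It does not require payoffs in $[0,1]$.

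\begin{prop}
Fix a matrix $M$ and any vector $\zeta\in\R^m$ that satisfy \eqref{eq:N} and \eqref{eq:A}, where $\epsilon\ge0$ is arbitrary. Let $u=TL^2/(\lambda m)$ and $\beta_0=R\sqrt{m\log(1+u)+2\log(1/\delta)}$. Then \CBRAP{} with $\beta=\beta_0+\sqrt\lambda S+\epsilon\sqrt T$ satisfies $R_T\le G$ with probability at least $1-\delta$.
\end{prop}

\begin{proof}
Let $w_t=\|z_t\|_{V_{t-1}^{-1}}$ and $s_t=\sum_{i\le t}\eta_iz_i$. The rank-one determinant formula and the AM--GM inequality for the eigenvalues give, for $t\le T$,
\begin{equation}\label{eq:det}
\prod_{i\le t}(1+w_i^2)=\det(V_t/\lambda)\le(1+u)^m.
\end{equation}
Suppose $R>0$. For each $g\in\R^m$, the process $\exp\big(g^\top s_t-\frac{R^2}2\sum_{i\le t}(g^\top z_i)^2\big)$ is a supermartingale starting at $1$. So is its average over $g\sim\mathcal N(0,I_m/(\lambda R^2))$, which equals
\[
\det(V_t/\lambda)^{-1/2}\exp\big(\|s_t\|_{V_t^{-1}}^2/(2R^2)\big).
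\]
By Ville's inequality, a nonnegative supermartingale starting at $1$ ever reaches $1/\delta$ with probability at most $\delta$. Thus, with probability at least $1-\delta$, we have $\|s_t\|_{V_t^{-1}}\le\beta_0$ for all $t\le T$. If $R=0$, the same holds because $s_t=0$. We work on this event.

Let $h=\hat\mu_t-\zeta$ and $\Delta_i=x_i^\top\theta_*-z_i^\top\zeta$. By Cauchy--Schwarz,
\[
\|h\|_{V_t}^2=h^\top s_t+\sum_{i\le t}\Delta_i\,h^\top z_i-\lambda h^\top\zeta
\le\big(\beta_0+\sqrt{T\epsilon^2+\lambda S^2}\big)\|h\|_{V_t},
\]
so $\|\hat\mu_t-\zeta\|_{V_t}\le\beta$ for $0\le t\le T$. By \eqref{eq:A} and the choice of $x_t$, every $x\in\D_t$ satisfies
\[
x^\top\theta_*\le z_t^\top\hat\mu_{t-1}+\beta w_t+\epsilon\le x_t^\top\theta_*+2\beta w_t+2\epsilon.
\]
The regret of round $t$ is also at most $2B$, and hence at most $2(\beta+B)\min\{1,w_t\}+2\epsilon$. Since $\min\{1,w^2\}\le2\log(1+w^2)$, Cauchy--Schwarz and~\eqref{eq:det} give $\sum_t\min\{1,w_t\}\le a\sqrt{mT}$. Together with $\beta+B\le b\sqrt m+\epsilon\sqrt T$, this yields $R_T\le G$.
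\end{proof}

If $m=n$ and $M$ is invertible, then $\zeta=(M^\top)^{-1}\theta_*$ gives $\epsilon=0$, which is the case in Yu's remark.

\end{document}
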